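\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}

\renewcommand{\S}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\introskip}{\vspace{3ex}}

\begin{document}

\title{A Sharp 7/4 Bound for Estimating Cluster Instability by Multiple Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instability of a cluster ensemble can be measured by optimal pairwise alignments or by one optimal multiple alignment. The second score is intractable, and Jain \cite{Jain2016} proposed to estimate it by a local search for a mean partition. We ask by how much this estimate can exceed the two scores if the search is started from each sample partition. We show that the worst-case factor is exactly $7/4$ for hard partitions and exactly $2$ for soft partitions. The reason is a sharp inequality: on average, one mean update from a hard sample partition removes at least one eighth of the Fr\'echet function. Consequently, the two instabilities of hard partitions differ by a factor of at most $7/4$, whatever the number of partitions, clusters, and data points. We also construct samples for which they differ by a factor approaching $8/5$.
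\end{abstract}

\section{Introduction}

Repeated runs of a clustering algorithm rarely return the same partition. Consensus clustering summarizes the resulting sample by a single partition, and stability analysis uses the spread of the sample to select the number of clusters \cite{Dimitriadou2002,Luxburg2010}. Since cluster labels are arbitrary, a common first step in both tasks is to decide which clusters of different partitions correspond to each other.

Jain \cite{Jain2016} compared two ways of making this decision. The pairwise instability $G_n$ relabels every pair of the $n$ sample partitions separately. The instability $g_n^*$ by multiple alignment commits to one labelling per partition. He showed that $G_n \leq g_n^*$ and that computing $g_n^*$ is equivalent to computing a mean partition. He therefore proposed to run a local search for a mean partition, which yields an upper bound of $g_n^*$. This raises a question: how loose can that upper bound be?

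General results give a factor of two. The center-star method for sequences \cite{Gusfield1993} and the hub heuristic for multi-dimensional assignment \cite{Bandelt1994} align all objects to the best of $n$ reference objects and lose a factor of at most $2-2/n$. Berman et al.~\cite{Berman2007} obtained the same factor for aligning hard partitions and proved MAX-SNP-hardness for $n=3$. For squared Euclidean costs, which cover soft partitions, von Lindheim \cite{Lindheim2022a} proved the factor $2$ for a random reference. He also observed that the progress of one mean update certifies a better factor on a given instance \cite{Lindheim2022b}. Mixon et al.~\cite{Mixon2026} certify Fr\'echet means in orbit spaces by the pairwise lower bound and by a semidefinite relaxation. We are not aware of an earlier worst-case bound, either for the center-star method on partitions or for the ratio $g_n^*/G_n$, that stays away from $2$ uniformly in the numbers of partitions and clusters.

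We show that hard partitions admit such a bound. Let $\hat g_n$ be the best value found by the local search when it is started from the sample partitions. Our results are as follows:
\begin{enumerate}
\item \emph{Star Alignment Theorem}: For hard partitions, the mean squared length of the first update is at least $G_n/8$. This implies $G_n \leq g_n^* \leq \hat g_n \leq \frac74 G_n$.
\item \emph{Sharpness}: The suprema of $\hat g_n/g_n^*$ and $\hat g_n/G_n$ both equal $7/4$ for hard partitions and $2$ for soft partitions. In particular, $7/4$ is the exact approximation ratio of the center-star method on hard partitions.
\item \emph{Gap between the instabilities}: The supremum of $g_n^*/G_n$ is $2$ for soft partitions. For hard partitions it lies between $8/5$ and $7/4$. We do not determine its exact value.
\end{enumerate}
The classical analysis uses the triangle inequality and works for any pairwise matchings. Our proof exploits that the matchings are optimal. It tests each of them against matchings obtained by a majority vote over intermediate partitions. Voting over intermediate objects is a known device in multiple sequence alignment \cite{Notredame2000}. Here it reduces the theorem to an inequality about the degrees of an arbitrary graph.

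\section{Background}

We use the setting of \cite{Jain2016}. There is a set $\S{Z}$ of $m$ data points, and partitions have $\ell \geq 2$ clusters, some of which may be empty. We write $[n] = \{1, \ldots, n\}$ and $t_+ = \max\{t,0\}$.

\subsubsection*{Partitions and their Distance}

A labeled partition is a matrix $\vec{X} \in [0,1]^{\ell \times m}$ whose columns sum to one. Its rows are the clusters. A \emph{partition} $X$ is the set of all row permutations of such a matrix, and the members of $X$ are its \emph{representations}. We call $X$ \emph{hard} if all entries are $0$ or $1$, and we speak of \emph{soft} partitions if there is no such restriction. We treat the clusters of a hard partition as subsets of $\S{Z}$. Different rows always count as different clusters, even if they are equal as vectors. With the entrywise Euclidean norm, the distance between partitions is
\[
\delta(X,Y) = \min\left\{\norm{\vec{X}-\vec{Y}} : \vec{X} \in X,\ \vec{Y} \in Y\right\}.
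\]
Representations attaining the minimum are in \emph{optimal position}.

\subsubsection*{Mean Partitions and Multiple Alignments}

Let $\S{S}_n = (X_1, \ldots, X_n)$ be a sample of partitions. A \emph{mean partition} is a minimizer of the Fr\'echet function $F_n(Z) = \frac1n \sum_{i} \delta(X_i,Z)^2$ over all soft partitions $Z$. A \emph{multiple alignment} is a tuple $\fX = (\vec{X}_1, \ldots, \vec{X}_n)$ with $\vec{X}_i \in X_i$. Its mean and its cost are
\[
\vec{M}_{\fX} = \frac1n \sum_{i=1}^n \vec{X}_i
\qquad\text{and}\qquad
g_n(\fX) = \frac{1}{n^2} \sum_{i=1}^n\sum_{j=1}^n \norm{\vec{X}_i - \vec{X}_j}^2.
\]
Expanding the squares gives, for every matrix $\vec{Z}$,
\begin{equation}\label{eq:variance}
\frac1n \sum_{i=1}^n \norm{\vec{X}_i - \vec{Z}}^2 = \frac12\, g_n(\fX) + \norm{\vec{Z} - \vec{M}_{\fX}}^2.
\end{equation}
For hard partitions, the choice $\vec{Z} = \vec{0}$ yields
\begin{equation}\label{eq:hard}
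g_n(\fX) = 2\left(m - \norm{\vec{M}_{\fX}}^2\right).
\end{equation}

\subsubsection*{Cluster Instability}

The instabilities by pairwise and by multiple alignment are
\[
G_n = \frac{1}{n^2} \sum_{i=1}^n\sum_{j=1}^n \delta(X_i,X_j)^2 = \frac1n \sum_{i=1}^n F_n(X_i)
\qquad\text{and}\qquad
g_n^* = \min_{\fX} g_n(\fX).
\]
Minimizing Eq.~\eqref{eq:variance} over $\fX$ and $\vec{Z}$ shows that $g_n^* = 2F_n(M)$ for every mean partition $M$. Hence the inequalities $F_n(M) \leq G_n \leq g_n^*$ of \cite{Jain2016}, Section 4.3, can be written as $G_n \leq g_n^* \leq 2G_n$. Whenever we form ratios, we assume $G_n > 0$.

\section{Bounds for Star Alignments}

This section states the Star Alignment Theorem and shows that it is best possible. All proofs are in the appendix.

\subsection{The Star Alignment Theorem}

Fix a representation $\vec{X}_i$ of every sample partition. A \emph{matching} from $X_i$ to $X_j$ is a bijection from the clusters of $X_i$ to those of $X_j$. It induces the representation of $X_j$ whose $k$-th row is the partner of the $k$-th row of $\vec{X}_i$. The matching is \emph{optimal} if this representation is in optimal position with $\vec{X}_i$.

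Computing $G_n$ produces one optimal matching for every unordered pair of sample partitions. Accordingly, a \emph{matching system} is a family of optimal matchings $\sigma_{ij}$ from $X_i$ to $X_j$ such that $\sigma_{ii}$ is the identity and $\sigma_{ji} = \sigma_{ij}^{-1}$. Apart from this convention, ties may be broken arbitrarily. Let $\vec{X}_{j|i}$ be the representation of $X_j$ induced by $\sigma_{ij}$. The \emph{star alignment} with center $X_i$ and its mean are
\[
\fX_i = \left(\vec{X}_{1|i}, \ldots, \vec{X}_{n|i}\right)
\qquad\text{and}\qquad
\vec{M}_i = \vec{M}_{\fX_i}.
\]

By the Mean Partition Theorem \cite{Dimitriadou2002,Jain2016}, a representation of a local minimum of $F_n$ is the average of sample representations in optimal position with it. The residual $\vec{X}_i - \vec{M}_i$ measures how much the center violates this condition. For hard partitions, the residuals cannot all be small.

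\begin{theorem}[Star Alignment Theorem]\label{theorem:star}
For every sample of hard partitions and every matching system,
\begin{equation}\label{eq:residual}
\frac1n \sum_{i=1}^n \norm{\vec{X}_i - \vec{M}_i}^2 \;\geq\; \frac18\, G_n.
\end{equation}
Equivalently,
\begin{equation}\label{eq:star}
\frac1n \sum_{i=1}^n g_n(\fX_i) \;\leq\; \frac74\, G_n.
\end{equation}
\end{theorem}

The two forms are equivalent because Eq.~\eqref{eq:variance} with $\vec{Z} = \vec{X}_i$ reads
\begin{equation}\label{eq:step}
g_n(\fX_i) = 2F_n(X_i) - 2\norm{\vec{X}_i - \vec{M}_i}^2.
\end{equation}
This identity also holds for soft partitions, and it underlies the instance-dependent bound in \cite{Lindheim2022b}, Remark 4.6. Dropping the residual gives the known factor $2$. Since $F_n$ is at most $g_n(\fX_i)/2$ at the partition represented by $\vec{M}_i$, Theorem~\ref{theorem:star} shows that moving from $\vec{X}_i$ to $\vec{M}_i$ lowers the average value of $F_n$ by at least one eighth.

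\subsection{Local Search and Sharpness}

The standard local search for a mean partition alternates between two steps. It computes the mean of the current multiple alignment, and it puts all sample partitions in optimal position with that mean. By Eq.~\eqref{eq:variance}, the cost never increases. The search stops when the cost no longer decreases. We start it from each of the $n$ star alignments and denote the smallest final cost by $\hat g_n$.

\begin{corollary}\label{corollary:chain}
Every sample of hard partitions satisfies
\[
G_n \;\leq\; g_n^* \;\leq\; \hat g_n \;\leq\; \min_i g_n(\fX_i) \;\leq\; \frac74\, G_n.
\]
For soft partitions the same holds with $2$ in place of $7/4$.
\end{corollary}

For hard partitions, the best star alignment can be found in time $O(n^2(m + \ell^3))$ with the Hungarian method. This is the same time bound as for computing $G_n$.

One may hope that the subsequent iterations or a careful treatment of ties improve the guarantee. The next result excludes both. We call a sample \emph{locked} if every pair of sample partitions has a unique optimal matching and if, for every $i$, the star alignment $\fX_i$ is the only multiple alignment whose members are all in optimal position with $\vec{M}_i$. In a locked sample, the search never leaves its starting point. Moreover, each $\vec{M}_i$ represents a strict local minimum of $F_n$. This follows from Eq.~\eqref{eq:variance}, because $\fX_i$ remains in optimal position with all matrices close to $\vec{M}_i$.

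\begin{theorem}\label{theorem:sharp}
Let $\varepsilon > 0$.
\begin{enumerate}
\item There is a locked sample of hard partitions with $g_n(\fX_i)/g_n^* \geq 7/4 - \varepsilon$ for all $i$.
\item There is a locked sample of soft partitions with $g_n(\fX_i)/g_n^* \geq 2 - \varepsilon$ for all $i$.
\end{enumerate}
\end{theorem}

Together with Corollary~\ref{corollary:chain}, this answers the question of the introduction. The suprema of $\hat g_n/g_n^*$ and $\hat g_n/G_n$ are $7/4$ for hard and $2$ for soft partitions. It also follows that the constant $1/8$ in Eq.~\eqref{eq:residual} is optimal.

\section{Applications of the Star Alignment Theorem}

We apply the bound to (i) the gap between the two instabilities and (ii) expected partitions and motifs.

\subsection{Cluster Stability}

Corollary~\ref{corollary:chain} limits how differently the two instabilities can behave in model selection. Suppose that we have a sample of hard partitions for each candidate number of clusters. A candidate that minimizes $G_n$ then minimizes $g_n^*$ up to a factor of $7/4$. If its pairwise instability is less than $4/7$ times that of every other candidate, both scores select it.

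The next result shows that the gap between the scores can be large.

\begin{theorem}\label{theorem:gap}\
\begin{enumerate}
\item For every positive multiple $n$ of four, there is a sample of $n$ hard partitions of $2n+12$ data points into $n+3$ clusters with
\[
0 < G_n \leq \frac{15}{2}
\qquad\text{and}\qquad
g_n^* \geq 12 - \frac{20}{n} - \frac{24}{n^2}.
\]
\item For every $\ell \geq 2$, there is a sample of three soft partitions with $\ell$ clusters such that
\[
\frac{g_3^*}{G_3} = \frac43 + \frac23 \cos\frac{2\pi}{3\ell}.
\]
\end{enumerate}
Hence the supremum of $g_n^*/G_n$ lies in $[8/5,\, 7/4]$ for hard partitions and equals $2$ for soft partitions.
\end{theorem}

In the first sample, any two partitions can be labeled so that they agree on all but at most four data points. Thus a vanishing fraction of disagreements does not force the ratio of the two instabilities to approach one.

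The second sample consists of rotated regular polygons. Such configurations were used in \cite{Lindheim2022a} to bound the quality of reference alignments from below. For $\ell = 2$, the sample corresponds to the three lines in the plane that serve as a non-alignable set in \cite{Mixon2026}.

\subsection{Expected Partitions and Motifs}

The constant in Theorem~\ref{theorem:star} does not depend on $n$, so the bound passes to distributions. It also controls how many data points are covered by motifs.

\introskip

An \emph{expected partition} of a probability measure $Q$ minimizes $F_Q(Z) = \int \delta(X,Z)^2\, dQ(X)$. Given a multiple alignment $\fX$ and a threshold $\tau \in (1/2,1)$, a data point belongs to a \emph{motif} if its column of $\vec{M}_{\fX}$ has an entry of at least $\tau$ \cite{Jain2016}.

\begin{corollary}\label{corollary:applications}\
\begin{enumerate}
\item Let $M$ be an expected partition of a probability measure $Q$ on the hard partitions. Then
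\[
F_Q(M) \leq \frac78 \iint \delta(X,Y)^2\, dQ(X)\, dQ(Y).
\]
\item Let $\fX$ be an optimal multiple alignment or a best star alignment of a sample of hard partitions. Then at most $7G_n/(16\tau(1-\tau))$ data points belong to no motif.
\end{enumerate}
\end{corollary}

\section{Conclusion}

A local search started from the sample partitions overestimates cluster instability by multiple alignment by a worst-case factor of exactly $7/4$ for hard partitions and exactly $2$ for soft partitions. The difference arises because hard sample partitions must, on average, violate the condition of the Mean Partition Theorem by an amount proportional to their pairwise instability.

Three problems remain open: (1) deciding whether the supremum of $g_n^*/G_n$ over hard partitions equals $8/5$; (2) finding the sharp constants for a fixed number of clusters, since our extremal samples use a growing number; and (3) interpolating between $7/4$ and $2$ for soft partitions that are nearly hard.

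\appendix
\small

\section{Mismatch Graphs}

This section provides the two inequalities from which Theorem~\ref{theorem:star} follows. The first fixes a pair of partitions and sums over the data points. The second fixes a data point and sums over the pairs of partitions.

\subsection{Notations}

Fix a sample and a matching system. For a cluster $A$ of $X_i$ and $r \in [n]$, let $A^r = \sigma_{ir}(A)$ be its partner in $X_r$. For clusters $A$ of $X_i$ and $B$ of $X_j$, we set
\[
\theta(A,B) = \frac1n \left|\{r \in [n] : A^r = B^r\}\right|.
\]
For fixed $i$ and $j$, the matrix $\theta$ is an average of $n$ permutation matrices. Hence its rows and columns sum to one.

In the rest of this section, the sample partitions are hard. Let $C_i(z)$ be the cluster of $X_i$ that contains $z$. The \emph{mismatch graph} $\Gamma_z$ of a data point $z$ has vertex set $[n]$, and $ij$ is an edge if $C_i(z)^j \neq C_j(z)$. It is a simple undirected graph, because $\sigma_{ii}$ is the identity and $\sigma_{ji} = \sigma_{ij}^{-1}$. Every mismatched point contributes $2$ to the squared distance, so
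\begin{equation}\label{eq:distance}
\delta(X_i,X_j)^2 = 2\left|\{z : ij \in \Gamma_z\}\right|.
\end{equation}
For the same reason, a matching is optimal if and only if it maximizes the sum of the overlaps $|A \cap B|$ of its pairs.

The entry of $\vec{M}_i$ in row $A$ and column $z$ is $p(A,z) = \frac1n |\{r : z \in A^r\}|$. We define
\[
x_i(z) = 1 - p(C_i(z),z)
\qquad\text{and}\qquad
y_i(z) = \max_{A \neq C_i(z)} p(A,z),
\]
where $A$ ranges over the clusters of $X_i$. Then $n\,x_i(z)$ is the degree of $i$ in $\Gamma_z$. The columns of $\vec{M}_i$ sum to one, so $0 \leq y_i(z) \leq x_i(z)$. Keeping two entries of each column of $\vec{X}_i - \vec{M}_i$ gives
\begin{equation}\label{eq:two-entries}
\norm{\vec{X}_i - \vec{M}_i}^2 \geq \sum_{z} \left(x_i(z)^2 + y_i(z)^2\right).
\end{equation}
We omit the argument $z$ when it is clear.

\subsection{An Exchange Inequality}

\begin{lemma}\label{lemma:exchange}
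For all $i \neq j$,
\[
\sum_{z:\, ij \in \Gamma_z} \left(1 - 2x_i - 2x_j\right)_+
\;\leq\;
\sum_{z:\, ij \notin \Gamma_z} \left(2\max\{x_i + y_j,\, x_j + y_i\} - 1\right)_+ .
\]
\end{lemma}

\begin{proof}
Fix $t > 1/2$.

\step{1} Let $\S{E}$ be the set of pairs $(A,B)$ of clusters of $X_i$ and $X_j$ with $\theta(A,B) > t$ and $B \neq A^j$. No two of these pairs share a cluster, because the rows and columns of $\theta$ sum to one. Let $\S{K}$ be the set of pairs $(A,A^j)$ that share a cluster with a pair in $\S{E}$. Remove $\S{K}$ from $\sigma_{ij}$, insert $\S{E}$, and match the remaining clusters arbitrarily. Since overlaps are non-negative and $\sigma_{ij}$ is optimal, we obtain
\begin{equation}\label{eq:exchange}
\sum_{(A,B) \in \S{E}} |A \cap B| \;\leq\; \sum_{(A,B) \in \S{K}} |A \cap B|.
\end{equation}
Each side counts a data point $z$ at most once, namely in the pair $(C_i(z),C_j(z))$.

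\step{2} Suppose that $ij \in \Gamma_z$ and $1 - x_i - x_j > t$. If $r$ is adjacent to neither $i$ nor $j$ in $\Gamma_z$, then $C_i(z)^r = C_r(z) = C_j(z)^r$. Hence $\theta(C_i(z),C_j(z)) \geq 1 - x_i - x_j > t$, and $z$ is counted on the left of Eq.~\eqref{eq:exchange}.

\step{3} Suppose that $z$ is counted on the right, and put $A = C_i(z)$ and $B = C_j(z)$. Then $B = A^j$, so $ij \notin \Gamma_z$. Moreover, $\S{E}$ contains a pair $(A,B')$ with $B' \neq B$ or a pair $(A',B)$ with $A' \neq A$. In the first case, every $r$ with $A^r = (B')^r$ satisfies $z \notin A^r$ or $z \in (B')^r$. Therefore
\[
t < \theta(A,B') \leq x_i + p(B',z) \leq x_i + y_j.
\]
In the second case, $t < x_j + y_i$ by symmetry.

\step{4} We have shown that
\[
\left|\{z : ij \in \Gamma_z,\ 1 - x_i - x_j > t\}\right|
\leq
\left|\{z : ij \notin \Gamma_z,\ \max\{x_i + y_j,\, x_j + y_i\} > t\}\right|.
\]
Integrating over $t \in (1/2,\infty)$ and multiplying by two proves the lemma.
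\end{proof}

\subsection{A Degree Inequality}

\begin{lemma}\label{lemma:degree}
Let $\Gamma$ be a simple graph on $[n]$ in which vertex $i$ has degree $n x_i$, and let $0 \leq y_i \leq x_i$. Define
\[
P = \frac{1}{n^2} \sum_{ij \notin \Gamma} \left(2\max\{x_i + y_j,\, x_j + y_i\} - 1\right)_+
\qquad\text{and}\qquad
T = \frac{1}{n^2} \sum_{ij \in \Gamma} \left(2x_i + 2x_j - 1\right)_+ ,
\]
where both sums run over ordered pairs of distinct vertices. Then
\[
P \leq T + \frac4n \sum_{i=1}^n y_i^2.
\]
\end{lemma}

\begin{proof}
We orient the pairs that contribute to $P$ and group the vertices by out-degree.

\step{1} Number the vertices so that $x_i - y_i$ is non-increasing. Then $x_i + y_j \geq x_j + y_i$ for $i < j$. Draw an arc from $i$ to $j$ if $i < j$, $ij \notin \Gamma$, and $x_i + y_j > 1/2$. Let $n\eta_i$ be the out-degree and $n\xi_i$ the in-degree of $i$. Then $x_i + \eta_i + \xi_i \leq 1$, and
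\begin{equation}\label{eq:arcs}
P - \frac4n \sum_i y_i^2 = \frac2n \sum_i \eta_i (2x_i - 1) + \frac1n \sum_i 4y_i(\xi_i - y_i).
\end{equation}

\step{2} For $t \in [0,1]$, let $\beta(t) = \min\{t,1/4\}$ and
\[
\kappa(t) = 4t\beta(t) - 3\beta(t)^2 =
\begin{cases}
t^2 & \text{if } t \leq 1/4,\\
t - 3/16 & \text{if } t \geq 1/4.
\end{cases}
\]
The function $\kappa$ is convex with $\kappa(0) = 0$. We claim that $4y_i(\xi_i - y_i) \leq \kappa(\xi_i)$.

If $\xi_i \leq 3/4$, then $4y_i(\xi_i - y_i) \leq \xi_i^2 \leq \kappa(\xi_i)$, because $t - 3/16 - t^2 = (t - 1/4)(3/4 - t)$. If $\xi_i > 3/4$, then $y_i \leq x_i \leq 1 - \xi_i < 1/4$. The function $y \mapsto 4y(\xi_i - y)$ increases on $[0,1/4]$ in this case, so $4y_i(\xi_i - y_i) \leq \xi_i - 1/4 \leq \kappa(\xi_i)$.

\step{3} For $u \in [0,1)$, let $D_u = \{i : \eta_i > u\}$ and $\alpha_u = |D_u|/n$. Let $d_k$ be the number of vertices of out-degree at least $k$. Then $\alpha_u = d_k/n$ for $(k-1)/n \leq u < k/n$. Any $k$ vertices together receive at most
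\[
\sum_i \min\{n\eta_i, k\} = d_1 + \cdots + d_k
\]
arcs, with equality for $k = n$. Thus $(\xi_1, \ldots, \xi_n)$ is majorized by $(d_1/n, \ldots, d_n/n)$. This is the easy direction of the Gale--Ryser theorem. Karamata's inequality states that $\sum_k \kappa(a_k) \leq \sum_k \kappa(b_k)$ if $\kappa$ is convex and $a$ is majorized by $b$ \cite{Marshall2011}. It gives
\[
\frac1n \sum_i \kappa(\xi_i) \leq \int_0^1 \kappa(\alpha_u)\, du.
\]
Vertex $i$ belongs to $D_u$ exactly for $u \in [0,\eta_i)$. Hence Eq.~\eqref{eq:arcs} and Part 2 yield
\[
P - \frac4n \sum_i y_i^2 \leq \int_0^1 \Delta(u)\, du,
\qquad\text{where}\quad
\Delta(u) = \frac4n \sum_{i \in D_u} x_i - 2\alpha_u + \kappa(\alpha_u).
\]
It remains to show that the integral is at most $T$.

\step{4} We show that
\begin{equation}\label{eq:level}
\Delta(u) \leq 2T - \beta(\alpha_u)^2 \qquad \text{for all } u.
\end{equation}
In this part, write $D = D_u$, $\alpha = \alpha_u$, and $\beta = \beta(\alpha_u)$. Let $n w_i$ be the degree of $i$ in the subgraph of $\Gamma$ formed by the edges with at least one end in $D$. Then $w_i = x_i$ for $i \in D$ and $w_i \leq x_i$ for $i \notin D$. Restricting the sum in $T$ to this subgraph and dropping the positive parts gives
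\[
nT \geq \sum_i w_i(4x_i - 1) \geq \sum_{i \in D} (4x_i^2 - x_i) + \sum_{i \notin D} (4w_i^2 - w_i).
\]
Every edge of the subgraph meets $D$, so $\sum_{i \notin D} w_i - \sum_{i \in D} x_i \leq 0$. We add this difference, multiplied by $1 - 4\beta \geq 0$, to the right-hand side and complete the squares:
\begin{align*}
nT &\geq \sum_{i \in D} \left(2x_i + 4x_i^2 - 4(1-\beta)x_i\right) + \sum_{i \notin D} \left(4w_i^2 - 4\beta w_i\right)\\
&\geq 2\sum_{i \in D} x_i - n\alpha(1-\beta)^2 - n(1-\alpha)\beta^2.
\end{align*}
Therefore $2T \geq \frac4n \sum_{i \in D} x_i - 2\alpha + 4\alpha\beta - 2\beta^2 = \Delta(u) + \beta^2$, which is Eq.~\eqref{eq:level}.

\step{5} Now let $\alpha = \alpha_{1/2}$ and $\beta = \beta(\alpha)$. Since $\alpha_u$ is non-increasing in $u$, Eq.~\eqref{eq:level} implies
\[
\int_0^{1/2} \Delta(u)\, du \leq T - \frac{\beta^2}{2}.
\]
It suffices to bound the integral over $[1/2,1)$ by $\beta^2/2$. If $\alpha = 0$, that integral vanishes. Otherwise, the last vertex of $D_{1/2}$ sends more than $n/2$ arcs, all of which end outside $D_{1/2}$. Hence $\alpha < 1/2$.

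Put $\rho = \kappa(\alpha)/\alpha$ and let $u \geq 1/2$. Then $\alpha_u \leq \alpha$, and convexity gives $\kappa(\alpha_u) \leq \rho\,\alpha_u$. Every $i \in D_u$ satisfies $x_i \leq 1 - \eta_i < 1 - u$. Thus $\Delta(u) \leq \alpha_u(\rho + 2 - 4u) \leq \alpha\,(\rho + 2 - 4u)_+$ and
\[
\int_{1/2}^1 \Delta(u)\, du \leq \frac{\alpha\rho^2}{8}.
\]
If $\alpha \leq 1/4$, then $\rho = \beta = \alpha$, and this bound is $\alpha^3/8 \leq \beta^2/2$. If $1/4 < \alpha < 1/2$, then $\rho < 5/8$, and the bound is less than $25/1024 < 1/32 = \beta^2/2$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{theorem:star} and Corollary~\ref{corollary:chain}}

We sum the identity
\[
1 = 2(x_i + x_j) + (1 - 2x_i - 2x_j)_+ - (2x_i + 2x_j - 1)_+
\]
over all data points $z$ and all ordered pairs $(i,j)$ with $ij \in \Gamma_z$, and divide by $n^2$. By Eq.~\eqref{eq:distance}, the left-hand side becomes $G_n/2$. Since vertex $i$ has degree $n x_i$, the first term on the right becomes $\sum_z \frac4n \sum_i x_i(z)^2$.

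Let $P_z$ and $T_z$ be the quantities of Lemma~\ref{lemma:degree} for the graph $\Gamma_z$ and the numbers $y_i(z)$. The second term is at most $\sum_z P_z$ by Lemma~\ref{lemma:exchange}, and the third term equals $-\sum_z T_z$. Lemma~\ref{lemma:degree} and Eq.~\eqref{eq:two-entries} now give
\[
\frac{G_n}{2}
\leq \sum_z \left(\frac4n \sum_i x_i(z)^2 + P_z - T_z\right)
\leq \frac4n \sum_i \sum_z \left(x_i(z)^2 + y_i(z)^2\right)
\leq \frac4n \sum_i \norm{\vec{X}_i - \vec{M}_i}^2.
\]
This is Eq.~\eqref{eq:residual}. Averaging Eq.~\eqref{eq:step} over $i$ gives Eq.~\eqref{eq:star}. For soft partitions, the same average is at most $2G_n$. The corollary follows, because a minimum is at most an average and the search never increases the cost. \qed

\subsection{Proof of Theorem~\ref{theorem:sharp}}

Our basic samples have many optimal matchings. We first show how to remove these ties. The \emph{score} of a matching $\mu$ from $X_i$ to $X_j$ is the inner product of $\vec{M}_i$ with the representation of $X_j$ induced by $\mu$. All representations of $X_j$ have the same norm. Hence the induced representation is in optimal position with $\vec{M}_i$ if and only if $\mu$ has maximal score.

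\begin{lemma}\label{lemma:ties}
Consider a sample with $n \geq 3$, $G_n > 0$, and a matching system such that $g_n(\fX_i)/g_n^* \geq c$ for all $i$. Suppose that, for all $i$ and $j$, the matching $\sigma_{ij}$ has maximal score and one of the following holds:
\begin{enumerate}
\item[(a)] No other matching from $X_i$ to $X_j$ has maximal score.
\item[(b)] $\theta(A,A^j) > 1/2$ for all clusters $A$ of $X_i$.
\end{enumerate}
Then for every $\varepsilon > 0$ there is a locked sample with $g_n(\fX_i)/g_n^* \geq c - \varepsilon$ for all $i$. It is hard if the given sample is hard.
\end{lemma}

\begin{proof}
We replace every data point by $L$ copies and add a set $\S{W}$ of new points that does not depend on $L$.

\step{1} For every pair $i < j$ and every tuple $(A_1, \ldots, A_n)$ of clusters $A_r$ of $X_r$ with $A_j = \sigma_{ij}(A_i)$, we put one point into $\S{W}$. It has membership one in each of $A_1, \ldots, A_n$.

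Let $A$ and $B$ be clusters of $X_i$ and $X_j$ with $i \neq j$. Of the points created for $\{i,j\}$, these clusters share $\ell^{n-2}$ if $B = A^j$ and none otherwise. Of the points created for any other pair, they share $\ell^{n-3}$. Hence $\sigma_{ij}$ is the unique optimal matching on $\S{W}$. It is also optimal on the old points, so it is the unique optimal matching in the new sample.

\step{2} Every cluster contains $\binom n2 \ell^{n-2}$ points of $\S{W}$. By Part 1, the contribution of $\S{W}$ to the score of a matching $\mu$ from $X_i$ to $X_j$ is
\[
\frac1n \sum_{r=1}^n \sum_A \left|\mu(A) \cap A^r \cap \S{W}\right|
= \gamma + \ell^{n-2} \sum_A \theta(A,\mu(A)) + \gamma' \left|\{A : \mu(A) = A^j\}\right|.
\]
Here $\gamma$ does not depend on $\mu$, and $\gamma' = \frac1n\left(\binom n2 - 1\right)\ell^{n-2} \geq 0$ comes from the term $r = j$.

In case (b), $\sigma_{ij}$ is the unique maximizer of this expression, because the rows of $\theta$ sum to one. It is therefore the unique matching of maximal score in the new sample. In case (a), the same holds for all large $L$, because its advantage on the old points is multiplied by $L$. Thus the new sample is locked for large $L$.

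\step{3} The new cost of any fixed labelling of the clusters is $L$ times its old cost plus a term between $0$ and $2|\S{W}|$. Hence the ratios $g_n(\fX_i)/g_n^*$ converge to their old values as $L \to \infty$.
\end{proof}

In both constructions, $n \geq 3$ is odd, $\ell = 2n$, and the data points are $a_1, b_1, \ldots, a_n, b_n$. For $i \neq j$, we write $\{a_i,b_i\} = \{u_{ij},v_{ij}\}$. For every $i$, we choose $u_{ij} = a_i$ for exactly half of the indices $j \neq i$.

\subsubsection*{Hard Partitions}

\step{1} The clusters of $X_i$ are $\{a_i,b_i\}$, the empty set, and the singletons of all other points. For $i \neq j$, every matching mismatches at least one of $a_i, b_i$ and at least one of $a_j, b_j$. Hence $\delta(X_i,X_j)^2 \geq 4$.

Use the data points as labels. In $X_i$, give label $a_i$ to $\{a_i,b_i\}$, label $b_i$ to the empty cluster, and label $z$ to $\{z\}$. Then $X_i$ and $X_j$ disagree only on $b_i$ and $b_j$. Consequently,
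\[
G_n = g_n^* = \frac{4(n-1)}{n}.
\]

\step{2} For $i \neq j$, define $\sigma_{ij}$ by
\[
\{a_i,b_i\} \mapsto \{u_{ij}\}, \qquad
\{u_{ji}\} \mapsto \{a_j,b_j\}, \qquad
\{v_{ji}\} \mapsto \{v_{ij}\},
\]
and match every other cluster to the equal cluster of $X_j$. Only $v_{ij}$ and $v_{ji}$ are mismatched, and $\sigma_{ji} = \sigma_{ij}^{-1}$. So this is a matching system. We index the rows of $\vec{M}_i$ by the clusters of $X_i$. The non-zero entries are as follows, where $j \neq i$:
\begin{itemize}
\item Column $u_{ji}$ has the entry $1$ in row $\{u_{ji}\}$.
\item Column $v_{ji}$ has $(n-1)/n$ in row $\{v_{ji}\}$ and $1/n$ in row $\{u_{ji}\}$.
\item Column $z \in \{a_i,b_i\}$ has $(n+1)/(2n)$ in row $\{a_i,b_i\}$ and $1/n$ in each of the $(n-1)/2$ rows $\{v_{ji}\}$ with $v_{ij} = z$.
\end{itemize}
By Eq.~\eqref{eq:hard},
\[
g_n(\fX_i) = 2\left((n-1)\,\frac{2(n-1)}{n^2} + 2\,\frac{(n-1)(3n-1)}{4n^2}\right)
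= \left(\frac74 - \frac{5}{4n}\right) g_n^*.
\]

\step{3} We show that $\sigma_{ij}$ is the unique matching of maximal score. For $j = i$, this holds because every data point receives the unique largest entry of its column. For $j \neq i$, we bound the contributions of the clusters of $X_j$ to the score:
\begin{itemize}
\item The cluster $\{a_j,b_j\}$ contributes at most $1 + 1/n$, with equality only in row $\{u_{ji}\}$.
\item A cluster $\{z\}$ with $z \notin \{a_i,b_i\}$ contributes at most the largest entry of column $z$, with equality only in row $\{z\}$.
\item The clusters $\{a_i\}$ and $\{b_i\}$ occupy different rows, so together they contribute at most $(n+1)/(2n) + 1/n$.
\end{itemize}
The matching $\sigma_{ij}$ attains all these bounds. For any matching that does so, the first two items leave only the rows $\{a_i,b_i\}$, $\{v_{ji}\}$, and $\emptyset$. Equality in the third item then forces $\{v_{ij}\}$ into row $\{v_{ji}\}$ and $\{u_{ij}\}$ into row $\{a_i,b_i\}$. So the matching is $\sigma_{ij}$.

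Thus Lemma~\ref{lemma:ties} applies with condition (a). Taking $n$ large proves the first assertion.

\subsubsection*{Soft Partitions}

\step{1} Now $X_i$ has two equal clusters $A_i$ and $B_i$, in each of which $a_i$ and $b_i$ have membership $1/2$. All other points form hard singleton clusters. For $i \neq j$, each of the four columns $a_i,b_i,a_j,b_j$ contributes at least $1/2$ to $\delta(X_i,X_j)^2$. Giving label $a_i$ to $A_i$, label $b_i$ to $B_i$, and label $z$ to $\{z\}$ yields squared distance $2$ for all pairs. Hence
\[
G_n = g_n^* = F_n(X_i) = \frac{2(n-1)}{n}.
\]

\step{2} For $i \neq j$, define $\sigma_{ij}$ by
\[
A_i \mapsto \{u_{ij}\}, \qquad B_i \mapsto \{v_{ij}\}, \qquad \{u_{ji}\} \mapsto A_j, \qquad \{v_{ji}\} \mapsto B_j,
\]
and match every other singleton to the equal cluster of $X_j$. These matchings have squared distance $2$ and form a matching system. In $\vec{M}_i$, the columns $a_i$ and $b_i$ have the entry $1/2$ in the rows $A_i$ and $B_i$. If $\{z,z'\} = \{a_j,b_j\}$ with $j \neq i$, then column $z$ has $1 - 1/(2n)$ in row $\{z\}$ and $1/(2n)$ in row $\{z'\}$. Therefore $\norm{\vec{X}_i - \vec{M}_i}^2 = (n-1)/n^2$, and Eq.~\eqref{eq:step} gives
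\[
g_n(\fX_i) = \left(2 - \frac1n\right) g_n^*.
\]

\step{3} A hard column of $X_j$ contributes at most the largest entry of the corresponding column of $\vec{M}_i$ to the score. A column with two entries $1/2$ contributes at most $1/2$. The matching $\sigma_{ij}$ attains these bounds in every column, so it has maximal score.

Condition (b) is trivial for $j = i$, so let $j \neq i$. In $\theta(A_i,\{u_{ij}\})$, we count $r = i$ and the $(n-1)/2$ indices $r \neq i$ with $u_{ir} = u_{ij}$. Hence its value is $(n+1)/(2n) > 1/2$. The same holds for the other three pairs displayed in Part 2. For a pair of equal singletons $\{z\}$, only the index $r$ with $z \in \{a_r,b_r\}$ can fail to be counted, so $\theta \geq (n-1)/n > 1/2$.

Thus Lemma~\ref{lemma:ties} applies with condition (b). Taking $n$ large proves the second assertion. \qed

\subsection{Proof of Theorem~\ref{theorem:gap}}

\subsubsection*{Hard Partitions}

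\step{1} Divide the $2n+12$ data points into four large blocks $H_1, \ldots, H_4$ of three points each and $n$ small blocks $K_1, \ldots, K_n$ of two points each. Choose a map $h : [n] \to [4]$ that takes every value $n/4$ times. The clusters of $X_i$ are the union $K_i \cup H_{h(i)}$ and the $n+2$ remaining blocks.

Let $i \neq j$. If $h(i) \neq h(j)$, we match clusters that contain the same large block, match $K_j$ to $K_i$, and match the other blocks to themselves. This mismatches the four points of $K_i \cup K_j$. If $h(i) = h(j)$, we match clusters that contain the same small block, and the other blocks to themselves. This mismatches the three points of $H_{h(i)}$. Hence
\[
0 < G_n \leq 2\left(\frac34 \cdot 4 + \frac14 \cdot 3\right) = \frac{15}{2}.
\]

\step{2} Fix a multiple alignment $\fX$ and one label. Among the $n$ clusters that carry this label, suppose that $s_i$ are equal to $K_i$, that $t_i$ are equal to $K_i \cup H_{h(i)}$, and that $\nu_r$ contain $H_r$. Put $S = \sum_i s_i$, $T = \sum_i t_i$, and $U = \sum_r \nu_r = n - S$. The block $K_i$ is a cluster of $n-1$ partitions, and $H_r$ is a cluster of $3n/4$ partitions. Therefore
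\[
s_i \leq n-1 \qquad\text{and}\qquad \nu_r \leq \frac{3n}{4} + T.
\]
The row of $\vec{M}_{\fX}$ for this label has squared norm $N/n^2$, where $N = 2\sum_i (s_i + t_i)^2 + 3\sum_r \nu_r^2$. We claim that
\begin{equation}\label{eq:row}
N \leq 2n^2 + (4n+2)T - 4S + 4.
\end{equation}

\step{3} If $U = 0$, then $T = 0$ and $S = n$. In this case $N \leq 2((n-1)^2 + 1)$, which is Eq.~\eqref{eq:row}.

Let $U \geq 1$. Since $t_i \in \{0,1\}$, we have $\sum_i (s_i + t_i)^2 \leq S^2 + 2ST + T$. Using $n = S + U$, it suffices to show that
\begin{equation}\label{eq:large}
3\sum_r \nu_r^2 \leq 2U^2 + 4S(U-1) + 4UT + 4.
\end{equation}
Let $\nu = \max_r \nu_r$. There are three cases.
\begin{itemize}
\item If $U \leq 3$, then $S \geq 1$. The right-hand side is at least $2U^2 + 4U \geq 3U^2$, which proves Eq.~\eqref{eq:large}.
\item If $\nu \leq 2U/3$, then the left-hand side is at most $3\nu U \leq 2U^2$.
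\item If $U \geq 4$ and $\nu > 2U/3$, then $\sum_r \nu_r^2 \leq \nu^2 + (U - \nu)^2$ gives
\[
3\sum_r \nu_r^2 \leq 3U^2 - 6\nu(U - \nu) \leq 3U^2 - 4U(U - \nu) = 2U^2 + U(4\nu - 3U).
\]
Now Eq.~\eqref{eq:large} follows from $4\nu - 3U \leq 3S + 4T$ and $3U \leq 4(U-1)$.
\end{itemize}

\step{4} Over all $n+3$ labels, the values of $T$ sum to $n$ and the values of $S$ sum to $n(n-1)$. Summing Eq.~\eqref{eq:row} gives
\[
n^2 \norm{\vec{M}_{\fX}}^2 \leq 2n^3 + 6n^2 + 10n + 12.
\]
With $m = 2n+12$, Eq.~\eqref{eq:hard} yields $g_n(\fX) \geq 12 - 20/n - 24/n^2$.

\subsubsection*{Soft Partitions}

Let $m = \ell$ and $\omega = 2\pi/(3\ell)$. For $i \in [3]$ and $k \in [\ell]$, let the $k$-th row of $\vec{X}_i$ be
\[
\frac1\ell \Big(1 + \cos\big((3k+i)\omega\big),\ 1 + \sin\big((3k+i)\omega\big),\ 1, \ldots, 1\Big).
\]
The entries lie in $[0,1]$ and the columns sum to one. The $3\ell$ rows of the three matrices are the vertices of a regular polygon. Vertices that are $d$ steps apart have squared distance $q_d = (2 - 2\cos d\omega)/\ell^2$.

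The rows of any two sample partitions can be matched along sides of the polygon, and this is optimal. Hence $G_3 = \frac29 \cdot 3\ell q_1$. In a multiple alignment, every label receives three distinct vertices. Since $3\ell \geq 6$, two of them are not adjacent, so their three squared distances sum to at least $2q_1 + q_2$. The alignment $(\vec{X}_1,\vec{X}_2,\vec{X}_3)$ attains this bound for every label. Hence $g_3^* = \frac29\, \ell\,(2q_1 + q_2)$. The assertion follows from $q_2/q_1 = 2 + 2\cos\omega$.

The statements on the suprema follow by letting $n \to \infty$ and $\ell \to \infty$, respectively, and applying Corollary~\ref{corollary:chain}. \qed

\subsection{Proof of Corollary~\ref{corollary:applications}}

\step{1} There are finitely many hard partitions. If $Q$ has rational weights, it is the empirical distribution of a sample, and the assertion is $F_n(M) = g_n^*/2 \leq \frac78 G_n$. Since $\delta$ is bounded, both $\min_Z F_Q(Z)$ and the double integral are continuous in the weights. This proves the general case.

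\step{2} Consider the column of $\vec{M}_{\fX}$ for a point in no motif, and let $p < \tau$ be its largest entry. Its squared norm is at most $p^2 + (1-p)^2$ if $p \geq 1/2$ and at most $p$ otherwise. In both cases it is at most $1 - 2\tau(1-\tau)$. By Eq.~\eqref{eq:hard}, the point contributes at least $4\tau(1-\tau)$ to $g_n(\fX)$, and no point contributes a negative amount. The assertion follows from $g_n(\fX) \leq \frac74 G_n$. \qed

\end{document}
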